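# Sharp rates for the loss of Pareto optimal policies in interval estimated Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov decision process with $n$ states, between $2$ and $n$ actions, rewards in $[0,1]$ and discount factor $\beta\in[0.9,1)$, and put $H=(1-\beta)^{-1}$. Its transition probabilities are estimated by intervals from $N$ observations per state–action pair. We study the expected loss of the worst Pareto optimal stationary policy, in the worst model, as $N\to\infty$. For interval Bayesian estimates with a fixed prior ratio $k>1$, this loss has order $\min\{n,H\}\sqrt{nH^3/N}$. Among all rules that treat each row separately and alike and cover it with probability $0.9$, the best possible order is $\min\{n,\sqrt H\}\sqrt{nH^3\log n/N}$. For $n\ge\sqrt H$, that order is attained by widening the usual intervals.

## 1 Introduction

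When the transition matrix of a Markov decision process (MDP) is estimated by intervals, each policy has a lower and an upper value at each state. The natural solutions are then the Pareto optimal policies (cf. [7, 8, 10]). Iki, Horiguchi, Yasuda and Kurano [7] obtain the intervals by the method of DeRobertis and Hartigan [5]. They characterize the Pareto optimal policies and prove that the interval values converge to the true ones, so that every Pareto optimal policy is eventually nearly optimal. This paper determines how fast that happens, and how far a different choice of intervals can improve the speed.

Let $R_N$ be the expected loss of the worst Pareto optimal policy, maximized over the models described in the abstract. For the interval Bayesian MDPs of [7] with fixed $k>1$, Theorem 6.1 gives
$$R_N\asymp \min\{n,H\}\sqrt{nH^3/N}.$$
We then consider every rule that turns the counts of a row into simultaneous confidence intervals for that row. Theorem 7.1 shows that the best such rule has
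$$R_N\asymp \min\{n,\sqrt H\}\sqrt{nH^3\log n/N}.$$
The upper bounds hold for all $N$. The lower bounds hold as $N\to\infty$ for each $n$ and $\beta\ge0.9$, with constants independent of both. Thus, when $n\ge H$, a small loss $\varepsilon$ requires of order $nH^5/\varepsilon^2$ observations per pair with the method of [7]. Confidence intervals can achieve $nH^4\log n/\varepsilon^2$, and no better. Rules that pool different rows or use the rewards are not covered.

The closest statistical results concern one selected policy. An optimal policy of the maximum likelihood model loses $H^{3/2}/\sqrt N$ up to logarithmic factors, which is the minimax order [1, 3]. For policies that maximize the lower value, see [4]. The computation of Pareto optimal policies is studied in [10], but we know of no earlier rate for their loss. The extra factor $H$ resembles the one found by Singh and Yee [11] for greedy policies. It arises here although every policy is evaluated accurately over the whole horizon.

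## 2 Notation and basic lemmas

This section fixes the model and collects some standard facts.

Let $S=\{1,\dots,n\}$, let $A=\{1,\dots,|A|\}$ with $2\le|A|\le n$, and let $r:S\times A\to[0,1]$. Throughout,
$$0.9\le\beta<1,\qquad H=(1-\beta)^{-1},\qquad \nu=\min\{n,H\}.$$
We write $P(S)$ for the probability vectors on $S$, $e_s$ for the unit vectors, and $\|\cdot\|$ for the sup norm. The true transition law $Q$ has rows $q_{i,a}\in P(S)$. A *policy* is a map $f:S\to A$. Its value is $\phi(f|Q)=\sum_{t\ge0}(\beta Q(f))^tr(f)$, and $\phi^*$ is the optimal value.

A *box* is a nonempty set $\{q\in P(S):\underline q\le q\le\overline q\}$, where $\underline q\ge0$. Given a product of boxes $\mathcal Q=\prod\mathcal Q_{i,a}$, let $\underline\phi(f)$ and $\overline\phi(f)$ be the componentwise minimum and maximum of $\phi(f|Q')$ over $Q'\in\mathcal Q$. A policy $g$ *dominates* $f$ if $\underline\phi(g)\ge\underline\phi(f)$ and $\overline\phi(g)\ge\overline\phi(f)$, with strict inequality somewhere. As in [7], $f$ is *Pareto optimal* if no policy dominates it. Put
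$$\Lambda=\max\{\|\phi^*-\phi(f|Q)\|: f\text{ is Pareto optimal for }\mathcal Q\}.$$

An *estimator* is a sequence of maps $\mathcal E_N$ that assign a box to each count vector $\sigma=(\sigma_1,\dots,\sigma_n)$ with sum $N$. We observe $N$ independent transitions from each pair $(i,a)$, with counts $\sigma_{i,a}$, and set $\mathcal Q_{i,a}=\mathcal E_N(\sigma_{i,a})$. The *risk* of the estimator is
$$R_N=\sup_{Q,r}\mathbb E\Lambda .$$
In particular, the rewards are chosen before the data are drawn.

Define $L(f)x=r(f)+\beta Q(f)x$. Let $\underline L(f)x$ and $\overline L(f)x$ be the componentwise minimum and maximum of this expression over $\mathcal Q$.

**Lemma 2.1** (cf. [6, 7, 8]). *The maps $L(f)$, $\underline L(f)$, $\overline L(f)$ are monotone $\beta$-contractions with fixed points $\phi(f|Q)$, $\underline\phi(f)$, $\overline\phi(f)$. Hence, if $L$ is one of them and $x^*$ is its fixed point, then $\|x^*-x\|\le H\|Lx-x\|$, and $Lx\ge x$ implies $x^*\ge Lx$.*

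Every policy is Pareto optimal or is dominated by a Pareto optimal policy. This gives the following.

**Lemma 2.2.** *If $\overline\phi(g)_z>\overline\phi(f)_z$ for every $f$ with $f(z)\ne g(z)$, then some Pareto optimal policy uses $g(z)$ at $z$.*

Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. Recall that $h^2\le\|p-q\|_1\le2h$, and that $h^2$ is at most the Kullback–Leibler divergence. Write $\hat p=\sigma/N$ and $\hat h=\max_{i,a}h(\sigma_{i,a}/N,q_{i,a})$.

**Lemma 2.3.**

(i) *If corresponding rows of $Q$ and $Q'$ are within Hellinger distance $\rho$, then $\|\phi(f|Q)-\phi(f|Q')\|\le H^{3/2}\rho$.*

(ii) $\mathbb E\hat h\le\sqrt{3n/N}$.

(iii) *Every estimator satisfies $\liminf\sqrt N R_N\ge H^{3/2}/48$.*

*Proof.* (i) We may assume $\rho\le\sqrt2$. The two laws of the first $t$ transitions have affinity at least $(1-\rho^2/2)^t\ge1-t\rho^2/2$. Their total variation distance is therefore at most $\rho\sqrt t$. By the Cauchy–Schwarz inequality, $\sum\beta^t\sqrt t\le H^{3/2}$.

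(ii) Agrawal [2, Theorem I.3] proves that $\mathbb E e^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/N)^{-(n-1)}$ for $0\le t<N$. Taking $t=N/2$ gives $\mathbb Ee^{N\hat h^2/2}\le n^22^n$. Jensen's inequality yields $\mathbb E\hat h^2\le3n/N$.

(iii) This is the classical two-point argument (cf. [3]). Make every state except $1$ absorbing with reward $0$. At state $1$, two actions have reward $1$ and stay with probabilities $\beta\pm\theta$, where $\theta=1/(4\sqrt{HN})$. Otherwise they move to state $2$. Any other action moves to state $2$ with reward $0$. A wrong action loses at least $2\beta\theta/(1-\beta^2)^2\ge\theta H^2/3$.

Exchanging the two actions changes the law of the data by a squared Hellinger distance at most $(2+o(1))N\theta^2H/\beta<1/4$. Hence any selection rule errs with probability at least $1/4$ in one of the two models. ∎

## 3 Interval estimated MDPs and the loss of Pareto optimal policies

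We first bound $\Lambda$ for a fixed $\mathcal Q$, which need not contain $Q$. Let
$$\delta=\max_f\max\{\|\underline\phi(f)-\phi(f|Q)\|,\ \|\overline\phi(f)-\phi(f|Q)\|\}.$$

**Theorem 3.1.** $\Lambda\le2\delta(1+\beta+\dots+\beta^{n-1})\le2\nu\delta$.

*Proof.* Let $f$ be Pareto optimal, let $f^*$ be optimal for $Q$, and put $d=\phi^*-\phi(f|Q)$. Number the states so that $d_0:=0\le d_1\le\dots\le d_n$.

Fix $j$. Let $g$ agree with $f^*$ on $\{j,\dots,n\}$ and with $f$ elsewhere. Put $x_i=\phi^*_i-\beta d_{j-1}$ for $i\ge j$, and $x_i=\phi(f|Q)_i$ for $i<j$. Then $x\ge\phi^*-d_{j-1}\mathbf 1$ and $x\ge\phi(f|Q)$. The first inequality gives $(L(g)x)_i\ge x_i$ for $i\ge j$, and the second gives it for $i<j$. By Lemma 2.1,
$$\phi(g|Q)_i-\phi(f|Q)_i\ge d_j-\beta d_{j-1}\qquad(i\ge j).$$

Suppose that the right side exceeds $2\delta$. Then $y=\underline\phi(g)-\underline\phi(f)$ is positive for $i\ge j$. For $i<j$ the policies agree, so $y_i\ge\beta\min y$. It follows that $y\ge0$. The same argument applies to the upper values, so $g$ dominates $f$, a contradiction. Thus $d_j\le\beta d_{j-1}+2\delta$ for all $j$. ∎

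The next bound concerns contamination sets, which are familiar in robust control (cf. [12]).

**Theorem 3.2.** *Suppose that $\mathcal Q_{i,a}=\{q\in P(S):q\ge l_{i,a}\}$, where the vectors $l_{i,a}\ge0$ all have the same sum $1-\varepsilon$. Then $\Lambda\le2H^2\max_{i,a}\|l_{i,a}-q_{i,a}\|_1$.*

*Proof.* Let $\psi(f)=\sum_t(\beta l(f))^tr(f)$. Substitution in the fixed point equations shows that
$$\underline\phi(f)=\psi(f)+\beta\varepsilon H\min_i\psi(f)_i\,\mathbf 1,\qquad \overline\phi(f)=\psi(f)+\beta\varepsilon H\max_i\psi(f)_i\,\mathbf 1 .$$
Now $\psi$ is the value in an ordinary MDP with discount factor $\beta(1-\varepsilon)$. Some policy therefore maximizes all components of $\psi$, and it dominates every policy that does not. So every Pareto optimal policy maximizes $\psi$. Finally, Lemma 2.1 gives $\|\psi(f)-\phi(f|Q)\|\le H^2\max\|l_{i,a}-q_{i,a}\|_1$ for every $f$. ∎

## 4 A ladder model

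This section gives the construction behind both lower bounds. It turns a difference between the widths of two value intervals into a loss of order $\nu$ times that difference.

Let $n\ge10$ and $m=\lfloor n/10\rfloor$. Let $N\to\infty$ along an infinite set $\mathcal N$, with $n$ and $\beta$ fixed. A deterministic move to $s$ always receives the same box $\mathcal E_N(Ne_s)$. Put
$$\eta_s=\max\{1-q_s:q\in\mathcal E_N(Ne_s)\},\qquad\eta=\max_s\eta_s .$$
We call the estimator *regular* along $\mathcal N$ if
$$\mathbb P_p\Big(\max_{q\in\mathcal E_N(\sigma)}\|q-p\|_1>N^{-1/3}\Big)\to0$$
uniformly over rows $p$ that have a zero entry. In that case $\eta\le N^{-1/3}$ for large $N$.

*Centred* rewards and values are obtained by subtracting $1/2$ and $H/2$ respectively. Centring changes neither dominance nor loss.

A *base* consists of:

- a set $U$ of $n-2m-1$ states, with two distinguished states $X$ and $Y$;
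- a stochastic matrix $P$ on $U$, with rows $p_i$ extended by zero to $S$;
- a vector $v\in\mathbb R^n$ that vanishes at $X$, at $Y$ and outside $U$, and satisfies $|v_i-\beta p_iv|\le1/4$ for $i\in U$.

Let $\mathcal Q_i$ be the box estimated from $p_i$. Define random vectors $s^\pm$ and $D^\pm$ on $U$ by
$$s_i^\pm=\max_{q\in\mathcal Q_i}\pm(q-p_i)v,\qquad D^\pm=\beta(s^\pm+PD^\pm).\tag{4.1}$$
Note that $s_i^\pm\ge0$ whenever $p_i\in\mathcal Q_i$.

**Lemma 4.1.** *Let the estimator be regular along $\mathcal N$, and let $\omega>0$. The following holds for all large $N\in\mathcal N$. Suppose that, for some base and some constants $x^\pm,y^\pm\in[0,N^{-1/3}]$, the four inequalities*
$$D_X^\pm\le x^\pm,\qquad D_Y^\pm\ge y^\pm\tag{4.2}$$
*hold together with probability at least $\omega$. Then*
$$\beta(y^-+y^+)-(x^-+x^+)\le\frac{90R_N}{\omega\nu}+7\eta H+3N^{-3/5}.$$

*Proof.* Call the states outside $U$ $c_0,\dots,c_{2m}$. Put $\zeta=3\eta H+N^{-3/5}$ and
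$$\alpha_j=\begin{cases}\beta^2y^--\beta x^--\zeta&(j\text{ even}),\\ \beta y^+-\beta^2x^+-\zeta&(j\text{ odd}).\end{cases}$$
Define an MDP as follows.

- At $i\in U$, action $1$ has row $p_i$ and reward $\frac12+v_i-\beta p_iv$.
- At $c_j$, action $1$ (*exit*) has reward $\frac12$. It moves to $X$ if $j$ is even and to $Y$ if $j$ is odd.
- At $c_j$ with $j<2m$, action $2$ (*climb*) has reward $\frac12+\alpha_j$ and moves to $c_{j+1}$.
- Every other action (*idle*) stays where it is, with reward $0$.

The rewards lie in $[0,1]$ for large $N$. The policy $f\equiv1$ has centred value $v$. With probability at least $\omega/2$, (4.2) holds and every box lies within $\ell^1$-distance $N^{-1/3}$ of its true row. We show that $f$ is Pareto optimal on this event.

If $g$ idles at $i$, then $\overline\phi(g)_i\le\beta(\overline\phi(g)_i+\eta H)$. Hence $\overline\phi(g)_i\le\eta H^2<H/4\le\overline\phi(f)_i$, and $g$ does not dominate $f$.

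Now let $g$ never idle, and let $\underline u(g)$, $\overline u(g)$ be its centred lower and upper values. By Lemma 2.1, both equal $v+O(N^{-1/3})$. The constants here and below depend only on $n$ and $\beta$. For $i\in U$,
$$\overline u_i-v_i=\beta p_i(\overline u-v)+\beta\max_{q\in\mathcal Q_i}(q-p_i)\overline u=\beta p_i(\overline u-v)+\beta s_i^++O(N^{-2/3}).$$
The lower value is treated in the same way. Comparison with (4.1) gives
$$\overline u(g)=v+D^++O(N^{-2/3}),\qquad\underline u(g)=v-D^-+O(N^{-2/3})\qquad\text{on }U.$$
Moreover, if $u$ is either vector and $q\in\mathcal E_N(Ne_s)$, then $|qu-u_s|\le\eta H$.

Suppose $g\ne f$, and let $c_j$ be the last state at which $g$ climbs. Then $g$ exits at $c_{j+1}$. If $j$ is even,
$$\underline u(g)_{c_j}\le\alpha_j-\beta^2y^-+2\eta H+O(N^{-2/3}),\qquad\underline u(f)_{c_j}\ge-\beta x^--\eta H-O(N^{-2/3}).$$
If $j$ is odd,
$$\overline u(g)_{c_j}\le\alpha_j+\beta^2x^++2\eta H+O(N^{-2/3}),\qquad\overline u(f)_{c_j}\ge\beta y^+-\eta H-O(N^{-2/3}).$$
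In each case $g$ falls short of $f$ by at least $N^{-3/5}-O(N^{-2/3})>0$. So $f$ is Pareto optimal.

The true gain over $f$ from climbing all the way from $c_0$ is
$$(\alpha_0+\beta\alpha_1)\Gamma\ge\Gamma\big(\beta[\beta(y^-+y^+)-x^--x^+]-2\zeta\big),$$
where
$$\Gamma=\frac{1-\beta^{2m}}{1-\beta^2}\ge\frac{\min\{2m,H\}}4\ge\frac\nu{40}.$$
The risk is at least $\omega/2$ times this gain. Rearranging proves the lemma. ∎

The following *slow base* is used twice. Take disjoint sets $T_+,T_-\subset U\setminus\{X,Y\}$ of $m$ states each, and put
$$v=\tfrac H4(\mathbf 1_{T_+}-\mathbf 1_{T_-}).$$
All states of $U$ except $Y$ are absorbing. The row $p=p_Y$ has mass $\beta$ at $Y$ and mass $1/H$ on $T=T_+\cup T_-$. For absorbing $i$ we have $D_i^\pm=\beta Hs_i^\pm$. Therefore
$$D_X^\pm\le\frac{\eta_XH^2}4,\qquad D_Y^\pm=\frac\beta{1-\beta^2}\Big(s_Y^\pm+\beta H\sum_{t\in T}p_ts_t^\pm\Big),\qquad\frac\beta{1-\beta^2}>\frac H3.\tag{4.3}$$

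## 5 A numerical example

We illustrate the ladder in a model with only one uncertain probability.

Let $\beta=0.9$. The state $X$ is absorbing with reward $0.5$. The state $Y$ has reward $1$. It moves with probability $p$ to an absorbing state with reward $1$, and otherwise to one with reward $0$. For $p$ we use the posterior interval $[0.400,0.489]$ computed in [7]. The value intervals of $X$ and $Y$ are $[5,5]$ and $[4.6,5.401]$.

Attach a ladder $c_0,\dots,c_{20}$. Exiting pays $0.5$. Climbing pays $0.82$ at even states and $0.86$ at odd states.

Table 5.1: Value intervals on the ladder

| State | Exit | Climb once, then exit |
|---|---|---|
| $c_j$, $j$ even | $[5,\ 5]$ | $[4.996,\ 5.64481]$ |
| $c_j$, $j$ odd | $[4.64,\ 5.3609]$ | $[5.36,\ 5.36]$ |

The last climb of any policy lowers one endpoint, so the policy that always exits is Pareto optimal. No value interval is wider than $0.801$. Nevertheless, for every $p$, climbing from $c_0$ to the top gains $0.644(1-0.9^{20})/0.19\approx2.977$ over that policy.

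## 6 Interval Bayesian MDPs

We now find the risk of the estimator of [7]. Its prior interval runs from Lebesgue measure on $P(S)$ to $k$ times that measure, where $k>1$.

Let $B_j$ have the distribution $\mathrm{Beta}(\sigma_j+1,N+n-\sigma_j-1)$. The box has endpoints $\underline\lambda_j,\overline\lambda_j$ determined by
$$k\,\mathbb E(\underline\lambda_j-B_j)^+=\mathbb E(B_j-\underline\lambda_j)^+,\qquad k\,\mathbb E(B_j-\overline\lambda_j)^+=\mathbb E(\overline\lambda_j-B_j)^+ \tag{6.1}$$
(see [5, 7]). Put $\mu_j=\mathbb EB_j=(\sigma_j+1)/(N+n)$ and $M_j=\frac12\mathbb E|B_j-\mu_j|$.

**Lemma 6.1.** *Both $\mu_j-\underline\lambda_j$ and $\overline\lambda_j-\mu_j$ lie in $[(1-1/k)M_j,\ (k-1)M_j]$. Also $M_j\le\min\{\mu_j,\frac12\sqrt{\mu_j/N}\}$. If $\sigma_j/N\to p_j\in(0,1)$, then $\sqrt NM_j\to\sqrt{p_j(1-p_j)/(2\pi)}$.*

*Proof.* Let $x=\mu_j-\underline\lambda_j$. By (6.1), $x=(k-1)\mathbb E(\underline\lambda_j-B_j)^+\ge0$. This expectation lies between $M_j-x$ and $M_j$, which gives the bounds on $x$. The upper endpoint is treated symmetrically.

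The bounds on $M_j$ follow from $B_j\ge0$ and $\operatorname{Var}B_j\le\mu_j/N$. The limit holds because $\sqrt N(B_j-\mu_j)$ is asymptotically normal and has bounded second moments. ∎

**Theorem 6.1.** *For each $k>1$ there are constants $c_k,C_k>0$ such that, whenever $2\le|A|\le n$ and $0.9\le\beta<1$, the interval Bayesian estimator satisfies*
$$c_k\min\{n,H\}\sqrt{nH^3}\le\liminf_{N\to\infty}\sqrt NR_N\le\sup_N\sqrt NR_N\le C_k\min\{n,H\}\sqrt{nH^3}.$$

*Proof.* For $q$ in the box, Lemma 6.1 gives
$$h(q,\mu)^2\le\sum_j\frac{(q_j-\mu_j)^2}{\mu_j}\le\frac{(k-1)^2n}{4N}.$$
Also $h(\mu,\hat p)^2\le\|\mu-\hat p\|_1\le2n/N$. Lemma 2.3 now yields
$$\mathbb E\delta\le(k+3)\sqrt{nH^3/N},\tag{6.2}$$
and Theorem 3.1 proves the upper bound. The same Hellinger estimates and Markov's inequality show that the estimator is regular. Since $\overline\lambda_j\le k\mu_j$, we also have $\eta\le kn/N$.

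For the lower bound, Lemma 2.3(iii) allows us to assume $n\ge10$. Use the slow base with $p_t=1/(2mH)\le1/20$ for $t\in T$, and put
$$w=\frac{1-1/k}5\sqrt{\frac m{HN}} .$$
By Lemma 6.1, with probability tending to one the box of $Y$ contains both vectors $\mu\pm\frac wm(\mathbf 1_{T_+}-\mathbf 1_{T_-})$. In that case
$$s_Y^\pm\ge wH/2-|(\mu-p)v|.$$

The variable $\sqrt N(\mu-p)v$ is asymptotically normal with mean $0$ and variance $H/16$. So the probability that $|(\mu-p)v|\le wH/4$ tends to $\mathbb P(|G|\le(1-1/k)\sqrt m/5)$, where $G$ is standard normal. Hence, for large $N$, we have $s_Y^\pm\ge wH/4$ with probability at least some $\omega>0$ that depends only on $k$.

For $t\in T$ we have $s_t^\pm=O(1/N)$. By (4.3), Lemma 4.1 applies with $x^\pm=\eta H^2/4$ and $y^\pm=wH^2/12$. It gives
$$\frac{\beta wH^2}6\le\frac{90R_N}{\omega\nu}+o(N^{-1/2}),$$
which is the required lower bound. ∎

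A policy that maximizes the lower value loses at most $2\delta$. By (6.2), the factor $\nu$ in Theorem 6.1 is therefore caused by the Pareto criterion. It also follows that Theorem 3.1 is sharp up to an absolute constant.

## 7 Confidence interval MDPs

Finally we allow arbitrary intervals with a coverage guarantee. An estimator is *honest* if $\mathbb P_p(p\in\mathcal E_N(\sigma))\ge0.9$ for all $p$ and $N$. In particular, the box of a deterministic row contains that row.

We first show that an honest box must be wide. The proof uses the familiar prior that perturbs coordinates in pairs (cf. [9]). For $0<b\le1$ put
$$w(b)=\frac1{400}\sqrt{\frac{bm\log m}N}.$$

**Lemma 7.1.** *Let the estimator be honest and let $m\ge2\cdot10^4$. Let $T_+,T_-$ be disjoint sets of $m$ states, and let $p^0\in P(S)$ have mass $b/(2m)$ at each of their states. For large $N$ there is a row $p$, equal to $p^0$ outside $T_+\cup T_-$, whose box has the following two properties with probability at least $0.8$.*

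(i) *It contains $p$.*

(ii) *For each sign, it contains a vector obtained from $p$ by moving mass at least $w(b)$ from $T_\mp$ to $T_\pm$.*

*Proof.* Write $T_\pm=\{1_\pm,\dots,m_\pm\}$. Put $\kappa=\frac1{100}\sqrt{m\log m/(bN)}$, and take $N$ so large that $\kappa\le1/2$. Draw independent uniform signs $\xi_j$, and let $p^\xi$ have mass $b(1\pm\xi_j\kappa)/(2m)$ at $j_\pm$. Given the counts, the signs are independent, with log odds
$$(\sigma_{j_+}-\sigma_{j_-})\log\frac{1+\kappa}{1-\kappa}.$$

Call $j$ *typical* if $|\sigma_{j_+}-\sigma_{j_-}|\le\kappa bN/m+20\sqrt{bN/m}$. By Chebyshev's inequality, this fails with probability at most $1/400$. So the probability that more than $m/16$ indices are atypical is at most $0.04$. For typical $j$, the absolute log odds are at most
$$3\cdot10^{-4}\log m+0.6\sqrt{\log m}\le\tfrac12\log m.$$
Each value of $\xi_j$ then has posterior probability at least $1/(2\sqrt m)$.

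Call $j$ *free* if the intervals at $j_+$ and $j_-$ admit both values of $\xi_j$. If more than $m/16$ typical indices are not free, then the posterior probability that the box contains $p^\xi$ is at most $e^{-\sqrt m/32}\le0.02$. Also, each sign occurs at least $3m/8$ times, except with probability at most $2e^{-m/32}\le0.01$.

Consequently, with probability at least $0.9-0.07$, the box contains $p^\xi$ and at least $m/4$ free indices carry each sign. Reversing the free indices of one sign moves mass at least $b\kappa/4=w(b)$ and stays in the box. Some fixed $\xi$ achieves at least this probability. ∎

Next we show that a small risk forces the boxes to be narrow outside the support of the row.

**Lemma 7.2.** *Let the estimator be honest, let $\lambda>0$, and suppose that $R_N\le R:=\lambda/\sqrt N$ for $N\in\mathcal N$. Put $\gamma=250R/H^2$.*

(i) *For large $N\in\mathcal N$, every $V\subsetneq S$ and every row $p$ supported on $V$ satisfy*
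$$\mathbb P_p\Big(\max_{q\in\mathcal E_N(\sigma)}q(S\setminus V)\ge\gamma\Big)\le0.1 .$$
*In particular, $\eta<\gamma$.*

(ii) *The estimator is regular along $\mathcal N$.*

*Proof.* Rewards and values are centred in this proof, and $g\equiv1$.

(i) Take $N$ so large that $\gamma H\le1$, and put $\xi=\gamma H/10$. Choose $Z\in V$ and $z\notin V$. In $V$, every action has reward $-1/2$. The state $Z$ has row $p$, and the other states of $V$ move to $Z$. States outside $V$ are absorbing with reward $0$, with one exception: action $1$ at $z$ has reward $\beta/2-\xi$ and row $\beta e_z+(1-\beta)e_Z$. Using that action loses $\xi/(1-\beta^2)\ge\gamma H^2/20$. A policy that avoids it has upper value at most $0$.

Suppose that the box of $(Z,1)$ contains some $q$ with $q(S\setminus V)\ge\gamma$, and that the box of $(z,1)$ contains its true row. Replace $p$ by $q$, and let $u$ be the value of the policy that differs from $g$ only at $z$. Then $u=0$ outside $V$. Starting from $Z$, the process visits $Z$ at least every second step until it leaves $V$. It is therefore still in $V$ at time $t$ with probability at most $(1-\gamma)^{t/2}\le(1-\gamma/2)^t$. Hence
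$$u_Z\ge-\frac{H/2}{1+\beta\gamma H/2}\ge-\frac H2\Big(1-\frac{\gamma H}4\Big).$$
It follows that $\overline L(g)u\ge u$ and $(\overline L(g)u)_z\ge\beta\gamma H/8-\xi>0$. By Lemmas 2.1 and 2.2, some Pareto optimal policy uses action $1$ at $z$.

The two boxes are independent. So the probability in (i), multiplied by $0.9\,\gamma H^2/20$, is at most $R$. This proves the inequality. Taking $p=e_s$ and $V=\{s\}$ gives $\eta_s<\gamma$.

(ii) Let $p_z=0$ and $j\ne z$. Put $v=\pm e_j/4$ and $\xi=N^{-2/5}$. Make every state $i$ absorbing with reward $(1-\beta)v_i$, except that action $1$ at $z$ has row $p$ and reward $-\beta pv-\xi$. Using that action loses $\xi$. A policy that avoids it has upper values at most $1/4$. Its upper value at $z$ is thus at most $\eta H/4$, which is less than $\xi$ for large $N$ by (i).

Suppose that the box of $(z,1)$ contains some $q$ with $\pm(q_j-p_j)\ge10\xi$. Then $\overline L(g)v\ge v$ and $(\overline L(g)v)_z>\xi$. By Lemmas 2.1 and 2.2, this event has probability at most $R/\xi=\lambda N^{-1/10}$. Sum over $j$ and the two signs. With probability tending to one uniformly in $p$, every $q$ in the box satisfies $\|q-p\|_1\le20n\xi\le N^{-1/3}$. ∎

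An estimator might try to defeat the ladder by widening the boxes of deterministic rows until the widths at $X$ and $Y$ agree. The first step of the next proof shows that this costs a loss of order $H^2\sqrt{n\log n/N}$.

**Theorem 7.1.** *There are absolute constants $c,C>0$ such that the following hold whenever $2\le|A|\le n$ and $0.9\le\beta<1$.*

(i) *Every honest estimator satisfies*
$$\liminf_{N\to\infty}\sqrt NR_N\ge c\min\{n,\sqrt H\}\sqrt{nH^3\log n}.$$

(ii) *Some honest estimator covers the whole of $Q$ with probability at least $0.9$ and satisfies, for every $N$,*
$$\sqrt NR_N\le C\min\{n,\sqrt H\}\sqrt{nH^3\log n}.$$

*Proof.* (i) By Lemma 2.3(iii) we may assume $n\ge2\cdot10^5$. We may also assume that the lower limit is finite. Let $\lambda$ be any larger number, and take $\mathcal N$, $R$ and $\gamma$ as in Lemma 7.2. Below, $N\in\mathcal N$ is large and $C_1,C_2$ are absolute constants.

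If $\gamma\ge w(1)$, then $\lambda\ge10^{-5}H^2\sqrt{m\log m}$, which suffices. This comparison does not depend on $N$, so assume $\gamma<w(1)$.

*Step 1. Some state $t$ satisfies*
$$H^2\eta_t\le C_1R/\nu+O(N^{-3/5}).\tag{7.1}$$

Choose $X$ to minimize $\eta_X$. Take $T_\pm$ not containing $X$, and put $V=T_+\cup T_-\cup\{X\}$. Let $p$ be the row given by Lemma 7.1 for $b=1$. By Lemmas 7.1 and 7.2, there is an event $\Omega$ of probability at least $0.7$ on which the box contains $p$ and
$$\sum_{j\in V}(p_j-\underline q_j)\ge w(1)>\gamma,\qquad\max_q q(S\setminus V)<\gamma .$$
On $\Omega$ we must have $\sum_{t\notin V}\overline q_t<\gamma$. Otherwise we could move mass $\gamma$ out of $V$ without leaving the box. Since $|S\setminus V|\ge n/2$, some $t\notin V$ has $\mathbb E[\overline q_t\mathbf 1_\Omega]\le2\gamma/n$. By Markov's inequality,
$$\mathbb P(\overline q_t\le10\gamma/n)\ge0.5.\tag{7.2}$$

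Choose $Y\notin V\cup\{t\}$, and form a base with $U\supset V\cup\{t,Y\}$ and
$$p_X=p,\qquad p_i=e_X\ \ (i\in T_+\cup T_-),\qquad p_Y=\Big(1-\frac9H\Big)e_Y+\frac9He_t .$$
The other states of $U$ are absorbing. Take $v=\tau e_t$ with $\tau=H/36$. With probability at least $0.4$, the event in (7.2) occurs and the box of $Y$ contains $p_Y$. We evaluate (4.1) on this event.

On $V$ we have $s^-\le0$. Also $s_X^+\le10\tau\gamma/n$, and $s_i^+\le\tau\eta_X\le\tau\eta_t$ for $i\in T_+\cup T_-$. The chain on $V$ alternates between $X$ and $T_+\cup T_-$, so
$$D_X^-\le0,\qquad D_X^+\le\frac{10\beta\tau\gamma/n+\beta^2\tau\eta_t}{1-\beta^2}\le\beta H\tau\Big(\frac{10\gamma}n+\frac{\eta_t}2\Big).$$
At $t$ we have $D_t^-=\beta H\tau\eta_t$ and $D_t^+=0$. Since $s_Y^\pm\ge0$,
$$D_Y^-\ge\frac{9\beta}{1+9\beta}\,\beta H\tau\eta_t,\qquad D_Y^+\ge0 .$$
These four bounds are $O(N^{-1/2})$, so Lemma 4.1 applies to them. As $9\beta^2/(1+9\beta)\ge0.8$, it gives
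$$\beta H\tau\Big(0.3\,\eta_t-\frac{10\gamma}n\Big)\le\frac{225R}\nu+7\gamma H+3N^{-3/5}.$$
Here $\beta H\tau\ge H^2/40$, and both $\gamma H$ and $\gamma H^2/n$ are at most $250R/\nu$. This proves (7.1).

*Step 2.* Now use the slow base with $X=t$ and new choices of $Y$ and $T_\pm$. Take the row of $Y$ from Lemma 7.1 with $b=1/H$, and write $w=w(1/H)$. With probability at least $0.8$ we have $s_Y^\pm\ge wH/2$. By honesty, $s_i^\pm\ge0$ at every absorbing state.

By (4.3), Lemma 4.1 applies with $x^\pm=\eta_tH^2/4$ and $y^\pm=wH^2/6$. Together with (7.1) and $\eta<\gamma$, it gives
$$wH^2\le C_2R/\nu+O(N^{-3/5}).$$
Multiplying by $\sqrt N$ and letting $N\to\infty$, we obtain $\lambda\ge\nu H^{3/2}\sqrt{m\log m}/(400C_2)$. Since $\min\{\nu,\sqrt H\}=\min\{n,\sqrt H\}$, the two cases prove (i).

(ii) Put $\theta=\sqrt{\log(20n^3)/N}$ and consider the box
$$\{q\in P(S):|\sqrt{q_j}-\sqrt{\hat p_j}|\le\theta\text{ for all }j\}.\tag{7.3}$$
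By Chernoff's bound and $h^2\le\mathrm{KL}$, each entry is missed with probability at most $2e^{-N\theta^2}=1/(10n^3)$. There are at most $n^3$ entries, so the coverage is as claimed. Every point of the box is within Hellinger distance $\theta\sqrt n$ of $\hat p$. Lemma 2.3 and Theorem 3.1 give
$$R_N\le2nH^{3/2}\big(\theta\sqrt n+\sqrt{3n/N}\big).$$
This settles the case $n\le\sqrt H$.

For $n>\sqrt H$ we widen (7.3). Its lower endpoints are nonnegative and at least $\hat p_j-2\theta\sqrt{\hat p_j}$. Their sum is therefore at least $1-\varepsilon$, where $\varepsilon=\min\{1,2\theta\sqrt n\}$. Scale them down to a vector $l$ with sum exactly $1-\varepsilon$, and use the box $\{q\in P(S):q\ge l\}$. This box contains (7.3), and $\|l-\hat p\|_1=\varepsilon$. Theorem 3.2 and Lemma 2.3 give
$$R_N\le2H^2\big(2\theta\sqrt n+2\sqrt{3n/N}\big),$$
which proves (ii). ∎
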